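# A Critical-Point View of Hidden Confounding: Causal Effects under Typical Smooth Treatment Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment $X$ and an outcome $Y$ with a hidden common cause $U$ are the standard example of a causal effect that observational data does not determine. We show that, in a nonparametric class of smooth models, the effect is determined once a null set of treatment mechanisms is discarded.

Let $X=f(U,E)$, where $U$ has a smooth, rapidly decaying density in any dimension and $E$ is Gaussian noise of dimension at least four. Let $f$ be drawn from a centered stationary Gaussian prior with a positive, smooth, rapidly decaying spectral density, such as the squared-exponential prior. Assume that the conditional law of $Y$ depends smoothly on $(X,U)$ and that, given $X$, this law determines $U$ continuously. On a set of mechanisms of probability one, the joint distribution of $X$ and $Y$ then determines every interventional distribution of $Y$. No instrument, proxy or second environment is used. When $U$ is bounded, the assumption on $Y$ holds for almost every outcome mechanism.

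Without the last assumption, and for noise of any dimension, confounding can still be detected: for almost every $f$, the regression of a smooth test function of $Y$ on $X$ is causal if and only if it is smooth. Both results concern the population distribution and are obtained from its singularities.

## 1. Introduction

The central question of observational causal inference is whether the result of an intervention can be computed without performing it. For two variables with a hidden common cause, the answer in the unrestricted structural causal model (SCM) is negative (Pearl, 2009). Positive answers usually rely on additional variables, additional datasets or a special functional form.

Galanti, Nabati and Wolf (2020) study SCMs in which a general nonlinear mechanism receives multivariate noise. They observe experimentally that the shape of a marginal distribution carries causal information, and they ask whether the hidden inputs of a mechanism can be recovered. In this work, we connect these two ideas and apply them to hidden confounding.

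A smooth mechanism that is not constrained to be invertible can have critical points. Each one leaves a singularity, which we call a spike, in the marginal density of the treatment. A spike is produced by a single value of the mechanism's input, hidden part included. The singular part of the joint distribution therefore reveals the law of the outcome with the confounder held fixed. This gives our first result: for almost every treatment mechanism under a smooth Gaussian prior, a regression is causal exactly when it is smooth.

To compute a causal effect, the laws obtained at the spikes must be averaged with the right weights. These weights are the unknown density of the confounder, and no single spike reveals them. We recover them by counting. The number of spikes above a small amplitude has a two-term asymptotic expansion. Its first term gives a volume measure on the hidden space, and its second term gives the logarithm of the confounder's density.

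This yields our main result, Thm. 2. Outside a null set of treatment mechanisms, the observational distribution determines all interventional distributions. The theorem needs three things beyond smoothness and decay:

- a prior that is stationary outside a compact set;
- sufficiently rich noise, for which four Gaussian coordinates suffice;
- an outcome law that distinguishes the values of the confounder.

Only the treatment mechanism is random. The confounder's distribution and the outcome mechanism may even be chosen after it is drawn.

### 1.1. Problem Setup

We consider the generative process

$$
U\sim p,\qquad E\sim q,\qquad X\leftarrow f(U,E),\qquad Y\sim K(X,U). \tag{1}
$$

Here, $U\in\mathbb R^{d_u}$ and $E\in\mathbb R^{d_e}$ are independent and hidden, with $d_e\ge1$. The variables $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ are observed, and $K(X,U)$ is the law of $Y$ given $(U,E)$. We wish to recover

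$$
\mathbb P_{Y\mid \mathrm{do}(x)}=\int K(x,u)\,p(u)\,du
$$

from $\mathbb P_{X,Y}$. None of $p,q,f,K,d_u,d_e$ is known.

Throughout the paper, we make two assumptions.

- The densities $p$ and $q$ are Schwartz functions, i.e., they and all their derivatives decay faster than any power. The density $q$ is positive. The density $p$ may vanish, and we write $O=\{p>0\}$.
- For every $\varphi\in C_c^\infty(\mathbb R^{d_y})$, the function $K_\varphi(x,u):=\int\varphi\,dK(x,u)$ is *tame*, i.e., it is $C^\infty$ and each derivative has at most polynomial growth.

The second assumption holds, for example, when $Y$ is a sigmoid, tanh or softplus network applied to $X$, $U$ and an independent noise vector with any law.

We write $w=(u,e)$, $D=d_u+d_e$ and $\langle w\rangle=(1+|w|^2)^{1/2}$. We denote by $g$ the first coordinate of $f$, and by $H(w)$ its Hessian. A critical point always means a zero of $\nabla g$.

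A **Gaussian prior** is the law of $f=f_0+G$, with the following ingredients. The coordinates of $G$ are independent centered stationary Gaussian fields, each with a positive Schwartz spectral density. The mean $f_0$ is smooth and bounded, as are all its derivatives. An example is a sigmoid network plus a squared-exponential process of arbitrarily small variance. The prior is **localized** if $f_0$ has compact support, for instance if $f_0=0$.

### 1.2. Related Work

Galanti et al. (2020) assume no hidden confounding. They derive a differential equation for reversible neural SCMs by reduction to the post-nonlinear model. Their argument inverts the outer mechanism, whereas ours uses the points at which inversion fails. Gaussian priors on mechanisms with non-additive noise were used to infer causal directions by Mooij et al. (2010) and Dhir et al. (2024, 2025), also without confounding.

Under confounding, linear non-Gaussian models identify effects up to finitely many possibilities (Hoyer et al., 2008). Janzing and Schölkopf (2018) use generic coefficients to detect confounding in high-dimensional linear models. Nonparametric identification is possible with two proxies and completeness conditions (Miao et al., 2018). Wang and Blei (2019) propose using multiple treatments, and D'Amour (2019) shows that these alone do not suffice. Recent approaches use several environments (Karlsson and Krijthe, 2025), or covariate variation together with a restriction on selection (Breunig, 2026). Our condition on the outcome is a topological version of a distinctness assumption of Hu and Schennach (2008), who also need a measurement of the hidden variable and an instrument.

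The closest idea is that of bunching designs. Caetano (2015) tests exogeneity by looking for a discontinuity of the regression at a mass point of the treatment. Caetano et al. (2025) identify effects near such a point. Our treatments have no mass points. Their singularities are dense, which turns the test into an equivalence and permits identification at every treatment value. The heuristic that causal conditionals are the smoother ones appears in Sun et al. (2006).

The causal hierarchy theorems (Ibeling and Icard, 2021; Bareinboim et al., 2022) state that almost every SCM is observationally equivalent to some SCM with different interventional distributions. There, the competing model is unrestricted. Here, as with faithfulness, the exceptional set is removed from the model class, so both models must avoid it.

Density singularities caused by critical points go back to Van Hove (1953). Reading hidden structure from an asymptotic expansion is in the spirit of Kac (1966). Our use of rare noise values resembles identification at infinity (Chamberlain, 1986), although the variable that tends to infinity here is never observed.

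## 2. The General Noise Case

In this section, $q$ is any positive Schwartz density, in any dimension.

### 2.1. Singularities as Natural Experiments

Let $B_R$ be the closed ball of radius $R$ about the origin, and let $L=10D+5$. We call a smooth mechanism $f$ **regular** if it has the following properties.

- **(R1)** The function $f$ and each of its derivatives are $O(\langle w\rangle)$.
- **(R2)** All critical points are nondegenerate. Moreover, for every sufficiently large power of two $R$, and all $w,w'\in B_R$ with $|w-w'|\ge1/R$,
$$|g(w)-g(w')|+|\nabla g(w)|+|\nabla g(w')|>R^{-L}.$$
- **(R3)** The pairs $(f(w),u)$, as $w=(u,e)$ ranges over the critical points, are dense in $\mathbb R^{d_x}\times\mathbb R^{d_u}$.

In particular, distinct critical points have distinct values of $g$.

**Lemma 1.** *Under any Gaussian prior, almost every $f$ is regular.*

Since the critical values are dense, a singularity cannot be isolated in a fixed interval. We use a shrinking window instead. Fix $\psi\in C_c^\infty((-1,1))$ with $\psi(0)=1$. For a bounded function $\phi$, define

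$$
T_\phi(\tau,\lambda)=\mathbb E\Big[\phi(X,Y)\,\psi\big(\sqrt\lambda\,(X_1-\tau)\big)\,\mathrm e^{i\lambda(X_1-\tau)}\Big].
$$

Let $\sigma$ be the least number for which $\lambda^\sigma|T_1(\tau,\lambda)|$ has a finite nonzero limit, as $\lambda\to\infty$, at some $\tau\in\mathbb R$. Each such $\tau$ is a **spike**, and the limit is its **amplitude**. The **mark** of a spike is the pair $(x,Q)$, consisting of a point and a probability measure, that satisfies

$$
\lim_{\lambda\to\infty}\frac{T_{b\otimes\varphi}(\tau,\lambda)}{T_1(\tau,\lambda)}=b(x)\,Q(\varphi)\qquad\text{for all }b,\varphi\in C_c^\infty .
$$

These definitions involve only $\mathbb P_{X,Y}$. The next lemma shows that they are meaningful and relates them to the hidden variables. We write

$$
z(w):=\frac{(2\pi)^{D/2}\,q(e)}{|\det H(w)|^{1/2}},\qquad \Pi(x,u):=\big(x,K(x,u)\big).
$$

**Lemma 2.** *Let $f$ be regular. Then $\sigma=D/2$, and $w\mapsto g(w)$ is a bijection from the critical points with $u\in O$ onto the spikes. The spike $g(w)$ has amplitude $p(u)z(w)$ and mark $\Pi(f(w),u)$.*

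### 2.2. The Smoothness Criterion

**Theorem 1 (Smooth regressions are causal).** *In Eq. 1, let $f$ be regular. For every $\varphi\in C_c^\infty(\mathbb R^{d_y})$, the following are equivalent.*

1. *The regression $\mathbb E[\varphi(Y)\mid X=x]$ has a $C^\infty$ version.*
2. *For every $x$, the value $K_\varphi(x,u)$ does not depend on $u\in O$.*
3. *The function $x\mapsto\mathbb E[\varphi(Y)\mid\mathrm{do}(x)]$ is a version of the regression.*

For regular mechanisms, the absence of confounding is thus a property of the observational distribution. Taking $Y=U$ also settles the question of reversibility for these mechanisms.

**Corollary 1.** *Let $f$ be regular and $d_u\ge1$. The distribution of $(U,X)$ admits no backward model $U=h(X,E')$ in which $h$ is a sigmoid, tanh or softplus network and $E'$ is independent of $X$, whatever the dimension and law of $E'$.*

## 3. The Multivariate Noise Case

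We now remove the confounding bias. This requires a condition on the noise and a condition on the outcome.

We say that $q$ has **index** $\gamma$ if, as $\ell\to\infty$,

$$
V(\ell):=\operatorname{vol}\{q\ge\mathrm e^{-\ell}\}=c_0\ell^\gamma+c_1\ell^{\gamma-1}+o(\ell^{\gamma-1}),\qquad c_0>0, \tag{2}
$$

and this set lies in a ball of volume $O(\ell^\gamma)$. We will need $\gamma\ge2$. A nondegenerate Gaussian has index $d_e/2$, so dimension four suffices. Heavier tails allow lower dimensions: the scalar density proportional to $\exp(-\langle e\rangle^{1/2})$ has index $2$.

We equip probability measures with the weak topology. The outcome **resolves the confounder** if $\Pi$ is a homeomorphism from $\mathbb R^{d_x}\times O$ onto its image $\Gamma$. This is a condition on laws, and it does not require $U$ to be recoverable from a sample $(X,Y)$.

For example, it holds if $Y=h(X)+U+E'$ with $h$ tame and $E'$ independent noise. If $O$ is bounded, then by compactness it holds whenever each $K(x,\cdot)$ is injective on $\overline O$. Observed inputs of the treatment can be included as coordinates of both $U$ and $Y$.

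### 3.1. A Counting Method for Causal Inference

A *cylinder function* has the form $\Theta(x,Q)=\theta(x,Q(\varphi_1),\dots,Q(\varphi_j))$, with $\theta$ smooth and bounded and $\varphi_i\in C_c^\infty$. It is *local* if $\Theta\circ\Pi$, restricted to $\mathbb R^{d_x}\times O$, has compact support in that set. We count the spikes above a threshold, weighted by their marks:

$$
N_\ell(\Theta):=\sum_{\text{spikes of amplitude}\ \ge\ \mathrm e^{-\ell}}\Theta(\text{mark}).
$$

By Lem. 2, a critical point is counted when $z(w)\ge\mathrm e^{-\ell-\log p(u)}$. Eq. 2 suggests that the number of counted points near $(x,u)$ is approximately

$$
\alpha(x)\,\big(\ell+\beta(x)+\log p(u)\big)^\gamma\,dx\,du .
$$

By stationarity, the unknown functions $\alpha$ and $\beta$ do not depend on $u$. The method has three steps.

1. From the term of order $\ell^\gamma$, read off the measure $\mu:=\Pi_*(\alpha(x)\,dx\,du)$ on $\Gamma$.
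2. From the term of order $\ell^{\gamma-1}$, read off the function $r(\Pi(x,u)):=\beta(x)+\log p(u)$.
3. Condition the measure $\mathrm e^r\mu$ on $x$, and average the second component of the mark.

The last step cancels $\alpha$ and $\beta$ and returns $\mathbb P_{Y\mid\mathrm{do}(x)}$. The count fluctuates on a scale of at most $\ell^{\gamma/2}$, which explains the condition $\gamma\ge2$. At $\gamma=2$, the fluctuations are removed by averaging over scales.

### 3.2. Analysis

We say that a sequence $a_n$ has **expansion** $(A,B)$ if

$$
\frac{a_n}{2^{n\gamma}}\to A
\qquad\text{and}\qquad
\lim_{j\to\infty}\frac1{j^2}\sum_{n=1}^{j^2}\frac{a_n-2^{n\gamma}A}{\gamma\,2^{n(\gamma-1)}}=B .
$$

For a function $F$ on $\mathbb R^{d_x}\times\mathbb R^{d_u}$, let

$$
M_\ell(F):=\sum_{w\ \text{critical},\ z(w)\ge\mathrm e^{-\ell}}F(f(w),u).
$$

The pair $(f,q)$ is **typical** if $f$ is regular, $q$ has index $\gamma\ge2$, the measures $M_\ell$ are locally finite, and the following holds. There are continuous functions $\alpha>0$ and $\beta$ on $\mathbb R^{d_x}$ such that, for all $F\in C_c^\infty$ and all rational $s$, the sequence $M_{2^n+s}(F)$ has expansion

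$$
\Big(\int F\alpha\,dx\,du,\ \int F\alpha\,(\beta+s)\,dx\,du\Big). \tag{3}
$$

This definition involves neither $p$ nor $K$.

**Lemma 3.** *Let $q$ have index $\gamma\ge2$. Under any localized Gaussian prior, $(f,q)$ is typical for almost every $f$.*

The following lemma justifies the first two steps of the method.

**Lemma 4.** *Let $(f,q)$ be typical, and let the outcome resolve the confounder. For every local cylinder function $\Theta$, the sequence $N_{2^n}(\Theta)$ has expansion $\big(\int\Theta\,d\mu,\int\Theta\,r\,d\mu\big)$.*

We can now state the main result. The two models in it may come from different priors and have different noise distributions.

**Theorem 2 (Identifiability of confounded effects).** *Let $(p,q,f,K)$ and $(p',q',f',K')$ be two models as in Eq. 1. Assume that $(f,q)$ and $(f',q')$ are typical, and that in each model the outcome resolves the confounder. If the two models induce the same $\mathbb P_{X,Y}$, then*

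$$
\mathbb P_{Y\mid\mathrm{do}(x)}=\mathbb P'_{Y\mid\mathrm{do}(x)}\qquad\text{for every }x\in\mathbb R^{d_x}.
$$

*Moreover, $d_u=d'_u$ and $d_e=d'_e$. For every $x$, there is a homeomorphism $\Psi_x:O\to O'$ that carries the law of $U$ to that of $U'$ and satisfies $K'(x,\Psi_x(u))=K(x,u)$.*

The bias that this theorem removes is really present. By Thm. 1, when $d_u\ge1$, the conditional and interventional laws of $Y$ differ in every model to which Thm. 2 applies.

Our last theorem shows that the condition on the outcome is generic for bounded confounders, even when $Y$ is scalar and $U$ has high dimension.

**Theorem 3 (Generic outcomes resolve the confounder).** *Let $Y=h(X,U,E')$, where $E'$ is independent noise of positive dimension with a positive Schwartz density. Under any Gaussian prior on $h$, almost surely every $K_\varphi$ is tame and $K(x,u)\ne K(x,u')$ for all $x$ and all $u\ne u'$. In particular, the outcome resolves every bounded confounder.*

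Together, Lem. 3 and Thms. 2 and 3 cover the following model. The confounder has a smooth compactly supported density, the noises are standard Gaussian with $d_e\ge4$, and both mechanisms are drawn from centered squared-exponential priors. After a null set of mechanisms is discarded, the causal effect is a function of $\mathbb P_{X,Y}$.

## 4. Summary

The critical points of a regular treatment mechanism expose the law of the outcome at fixed values of a hidden confounder. This makes confounding detectable. For typical mechanisms, with noise of index at least two and an outcome that resolves the confounder, counting the resulting singularities also identifies the causal effect.

These are identifiability results, and we give no finite-sample guarantee. The count uses spikes of exponentially small amplitude, and it relies on stationarity of the prior at large noise values. Treatments with additional additive Gaussian noise are outside the model. We do not know whether Thm. 2 extends to Gaussian noise of dimension below four, or to priors that are not localized.

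## A. Analysis

### A.1. Terminology and Notations

The letters $c$ and $C$ denote positive constants that may change from line to line. The radius $R$ is always a power of two. We denote by $S$ the spectral density of $G_1$ and by $k$ its covariance function, which is also a Schwartz function. Compositions of tame maps are tame, and a tame function times a Schwartz function is Schwartz.

Let $\Lambda$ be a finite signed measure, or a finite linear combination of derivatives evaluated at points. Then

$$
\operatorname{Var}\Lambda(G_1)=\int\big|\Lambda(\mathrm e^{i\xi\cdot})\big|^2S(\xi)\,d\xi , \tag{4}
$$

which is positive unless $\Lambda=0$. Hence, the jets of $G_1$ of every order are nondegenerate Gaussian vectors. The support of a centered Gaussian measure is a closed subspace, so Eq. 4 and the Hahn–Banach theorem also show that $G$ has full support among continuous functions on any closed ball.

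We use the following published results.

**(F1) Stationary phase** (Hörmander, 1983, Thm. 7.7.5). Let $w^*$ be a nondegenerate critical point, and let $a$ be smooth and supported sufficiently near $w^*$. As $\lambda\to\infty$,

$$
\lambda^{D/2}\int a\,\mathrm e^{i\lambda(g-g(w^*))}dw\to\kappa(w^*)\,a(w^*),
$$

where $\kappa(w^*)$ does not depend on $a$ and $|\kappa(w^*)|=(2\pi)^{D/2}|\det H(w^*)|^{-1/2}$.

**(F2) The Kac–Rice formula** (Azaïs and Wschebor, 2009, Thm. 6.4 and Prop. 6.5). Let $Z$ be a smooth Gaussian field from an open subset of $\mathbb R^n$ to $\mathbb R^n$, with each $Z(w)$ nondegenerate. Almost surely, its zeros are nondegenerate. If $J$ is a continuous field that is jointly Gaussian with $Z$, then

$$
\mathbb E\sum_{Z(w)=0}\Phi(w,J(w))=\int\mathbb E\big[|\det \nabla Z(w)|\,\Phi(w,J(w))\ \big|\ Z(w)=0\big]\,p_{Z(w)}(0)\,dw .
$$

Both sides define measures, so the formula extends from continuous compactly supported $\Phi$ to nonnegative or integrable Borel $\Phi$.

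**(F3) Moments** (Gass and Stecconi, 2024). If a smooth Gaussian field has nondegenerate jets of every order, then its number of critical points in a compact set has finite moments of every order.

**(F4) Mixing** (Maruyama, 1949). A stationary Gaussian field whose covariance tends to zero is mixing. That is, $\mathbb P(\mathcal A_v\cap\mathcal B)\to\mathbb P(\mathcal A)\mathbb P(\mathcal B)$ as $|v|\to\infty$, where $\mathcal A_v$ is the translate of the event $\mathcal A$ by $v$.

### A.2. Proofs for the Results

We begin with a recurrence property of Gaussian priors.

**Lemma 5.** *Let $f$ be drawn from a Gaussian prior. Fix a closed ball $B$, a continuous map $F:B\to\mathbb R^{d_x}$ and $\varepsilon>0$. Almost surely, some $v\in\{0\}\times\mathbb R^{d_e}$ satisfies $\sup_B|f(\cdot+v)-F|<\varepsilon$.*

*Proof.* By the Arzelà–Ascoli theorem, there are $v_n\to\infty$ in $\{0\}\times\mathbb R^{d_e}$ and a continuous $f_\infty$ with $\sup_B|f_0(\cdot+v_n)-f_\infty|<\varepsilon/2$ for all $n$. The event $\mathcal A=\{\sup_B|G+f_\infty-F|<\varepsilon/2\}$ has positive probability. Let $\mathcal B$ be the event that no $\mathcal A_{v_n}$ occurs. By (F4), $0=\mathbb P(\mathcal A_{v_n}\cap\mathcal B)\to\mathbb P(\mathcal A)\mathbb P(\mathcal B)$. Hence, $\mathbb P(\mathcal B)=0$. ∎

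**Proof of Lem. 1.**

*(R1).* By Sobolev's inequality, the supremum of any derivative of $G$ over a unit cube has all moments. Stationarity and the Borel–Cantelli lemma show that, almost surely, $f$ and each of its derivatives are $O(\langle w\rangle^{1/2})$.

*(R2).* Nondegeneracy follows from (F2). For the inequality, we first bound a covariance matrix from below. Let $\delta=w-w'$ satisfy $|\delta|\ge1/R$, and let

$$
\Lambda(\eta)=a\,\eta(w)+b\cdot\nabla\eta(w)+a'\eta(w')+b'\cdot\nabla\eta(w').
$$

The density $S$ is bounded below on $B_1$. If the Fourier transform of $\eta$ is supported in $B_1$, then Eq. 4 and the Cauchy–Schwarz inequality give

$$
|\Lambda(\eta)|^2\le C\,\|\eta\|_{L^2}^2\operatorname{Var}\Lambda(G_1).
$$

Fix a real Schwartz function $\chi$ with $\chi(0)=1$ whose Fourier transform is supported in $B_1$. For an affine function $A$, take

$$
\eta(w+v)=A(v)\,\chi(v)\,\frac{|v+\delta|^2}{|\delta|^2}.
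$$

This function and its gradient vanish at $w'$. The vector $(\eta(w),\nabla\eta(w))$ can be made equal to any standard basis vector, using an $A$ with coefficients $O(R)$. Then $\eta(w+\cdot)$ is $\chi$ times a cubic polynomial with coefficients $O(R^3)$. Its Fourier transform is supported in $B_1$, and $\|\eta\|_{L^2}\le CR^3$.

This bounds $a$ and $b$ by $CR^3(\operatorname{Var}\Lambda(G_1))^{1/2}$. By symmetry, the same bound holds for $a'$ and $b'$. Consequently, the Gaussian vector

$$
\Xi(w,w')=\big(g(w)-g(w'),\nabla g(w),\nabla g(w')\big)\in\mathbb R^{2D+1}
$$

has covariance at least $cR^{-6}I$, and density at most $CR^{3(2D+1)}$.

We now use a covering argument of Bulinskaya's type. Put $\varepsilon=R^{-L}$. The set of pairs in (R2) contains an $\varepsilon$-net of at most $C(R/\varepsilon)^{2D}$ points. The probability that $|\Xi|\le2R\varepsilon$ at some point of the net is at most

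$$
C(R/\varepsilon)^{2D}(R^4\varepsilon)^{2D+1}=CR^{10D+4}\varepsilon=C/R .
$$

This is summable over powers of two. Almost surely, for all large $R$, we therefore have $|\Xi|>2R\varepsilon$ on the net. By the growth bound above, $\Xi$ is also $R$-Lipschitz on $B_R\times B_R$ for all large $R$. Hence, $|\Xi|>R\varepsilon\ge\varepsilon$ at all the required pairs.

*(R3).* Fix rational $x,u$ and a rational $t>0$. Apply Lem. 5 to the ball $B$ of radius $t$ about $w_0=(u,0)$, with

$$
F(w)=x-|w-w_0|^2(1,0,\dots,0),\qquad\varepsilon=t^2/3 .
$$

The maximum of $g$ on $B+v$ is attained in the interior. At this critical point, $f$ is within $2t^2$ of $x$, and the confounder coordinate is within $t$ of $u$. ∎

For a Schwartz function $a$ on $\mathbb R^D$, define

$$
I_a(\tau,\lambda)=\int a(w)\,\psi\big(\sqrt\lambda\,(g(w)-\tau)\big)\,\mathrm e^{i\lambda(g(w)-\tau)}\,dw .
$$

**Lemma 6.** *Let $f$ be regular.*

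1. *If $w^*$ is a critical point, then $\lambda^{D/2}I_a(g(w^*),\lambda)\to\kappa(w^*)a(w^*)$.*
2. *If $\tau$ is not a critical value, then $\liminf_{\lambda\to\infty}\lambda^s|I_a(\tau,\lambda)|=0$ for every $s$.*

*Proof.* Suppose that $R$ is large and that

$$
\lambda\ge R^{2L+4},\qquad |g-\tau|+|\nabla g|\ge\tfrac12(2R)^{-L}\quad\text{on }B_R\cap\operatorname{supp}a. \tag{5}
$$

We claim that $|I_a(\tau,\lambda)|\le C_nR^{-n}$ for every $n$, with $C_n$ independent of $R$ and $\lambda$.

Let $\chi$ be smooth, supported in $B_1$ and equal to one on $B_{1/2}$. Replacing $a$ by $a\chi(\cdot/R)$ changes the integral by $O(R^{-n})$ for every $n$. Put

$$
A=a\,\chi(\cdot/R)\,\psi\big(\sqrt\lambda(g-\tau)\big),\qquad v=\nabla g/|\nabla g|^2 .
$$

On the support of $A$, we have $|g-\tau|\le R^{-L-2}$, and so $|\nabla g|\ge cR^{-L}$. By (R1), the derivatives of order $j$ there satisfy

$$
|\nabla^jA|\le C_j(R\sqrt\lambda)^j,\qquad |\nabla^jv|\le C_jR^{L+(L+1)j}\le C_jR^L(R\sqrt\lambda)^j .
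$$

Integration by parts replaces $A$ by $(i/\lambda)\operatorname{div}(Av)$. Each repetition gains a factor $R^{L+1}/\sqrt\lambda\le1/R$. The domain has volume $O(R^D)$, so the claim follows.

For part 1, let $\tau=g(w^*)$. Write $a=a_0+a_1$, where $a_0$ is supported near $w^*$ and $a_1$ vanishes near $w^*$. Given $\lambda$, take the largest $R$ with $R^{2L+4}\le\lambda$. By (R2) with $w'=w^*$, Eq. 5 holds for $a_1$ when $\lambda$ is large. Thus, $I_{a_1}$ decays faster than any power of $\lambda$.

Next, write $\psi(t)=\int\hat\psi(s)\mathrm e^{ist}ds$, so that $\int\hat\psi=1$. Then

$$
I_{a_0}(\tau,\lambda)=\int\hat\psi(s)\int a_0\,\mathrm e^{i(\lambda+s\sqrt\lambda)(g-\tau)}\,dw\,ds .
$$

The range $|s|>\sqrt\lambda/2$ contributes less than any power of $\lambda$. On the remaining range, (F1) and dominated convergence give the stated limit.

For part 2, suppose that for every large $R$ some $w_R\in B_R$ satisfies

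$$
|g(w_R)-\tau|+|\nabla g(w_R)|<\tfrac12(2R)^{-L}.
$$

Applying (R2) at radius $2R$ gives $|w_R-w_{2R}|<1/(2R)$. The points $w_R$ then converge to a critical point with value $\tau$, a contradiction. Therefore, Eq. 5 holds for infinitely many $R$, with $\lambda=R^{2L+4}$. The claim completes the proof. ∎

**Proof of Lem. 2.** We have $T_1=I_a$ for $a(w)=p(u)q(e)$. By Lem. 6, no exponent below $D/2$ gives a nonzero limit. The exponent $D/2$ gives one exactly at the values $g(w)$ with $w$ critical and $p(u)>0$, and this limit is $p(u)z(w)$. Such points exist by (R3), and their values are distinct by (R2).

Similarly, $T_{b\otimes\varphi}=I_{a'}$ for the Schwartz function $a'(w)=a(w)\,b(f(w))\,K_\varphi(f(w),u)$. Dividing the two limits gives the mark. ∎

**Proof of Thm. 1.** Assume (1), and let $\bar K$ be a smooth version of the regression. For $b\in C_c^\infty(\mathbb R^{d_x})$, the function

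$$
a(w)=p(u)\,q(e)\,b(f(w))\,\big(K_\varphi(f(w),u)-\bar K(f(w))\big)
$$

is Schwartz. Conditioning on $X$ shows that $I_a\equiv0$. By Lem. 6, $a$ vanishes at every critical point. Since $b$ is arbitrary, (R3) and continuity give $K_\varphi(x,u)=\bar K(x)$ on $\mathbb R^{d_x}\times O$. This is (2).

Under (2), $\mathbb E[\varphi(Y)\mid X,U]=\int K_\varphi(X,u)p(u)\,du$, which implies (3). This integral is smooth in the treatment, because $K_\varphi$ is tame and $p$ is Schwartz. Hence, (3) implies (1). ∎

**Proof of Cor. 1.** Take $K(x,u)=\delta_u$. Every derivative of positive order of the network $h$ is bounded. A backward model would therefore give $\mathbb E[\varphi(U)\mid X=x]$ the smooth version $\mathbb E\,\varphi(h(x,E'))$. By Thm. 1, every $\varphi\in C_c^\infty$ would be constant on the nonempty open set $O$, which is false. ∎

**Proof of Lem. 3.** Almost surely, both $f$ and $G$ are regular, so each has finitely many critical points in the support of $f_0$. Their counts $M_\ell(F)$ differ by a quantity bounded in $\ell$, which does not affect an expansion. We may thus assume that $f=G$.

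Let $J(w)=(f(w),\nabla g(w),H(w))$. This Gaussian vector has a positive density $\rho$, which does not depend on $w$.

*Step 1: the mean.* Put $\zeta(H)=\frac D2\log(2\pi)-\frac12\log|\det H|$. Applying (F2) and integrating over $e$ gives

$$
\mathbb E\,M_\ell(F)=\int F(x,u)\int V(\ell+\zeta(H))\,|\det H|\,\rho(x,0,H)\,dH\,dx\,du . \tag{6}
$$

By Eq. 2, $|V(t)-c_0\max(t,0)^\gamma|\le C(1+|t|)^{\gamma-1}$ for all real $t$. It follows that

$$
\ell^{1-\gamma}\big(V(\ell+t)-c_0\ell^\gamma\big)
$$

is bounded in absolute value by $C(1+|t|)^\gamma$ for $\ell\ge1$. Also by Eq. 2, it tends to $\gamma c_0t+c_1$ as $\ell\to\infty$.

The function $(1+|\zeta(H)|)^\gamma|\det H|$ is bounded by a polynomial in $|H|$. Hence, Eq. 6 is finite for bounded compactly supported $F$, and dominated convergence applies. We conclude that $\mathbb E\,M_{2^n+s}(F)$ has the expansion in Eq. 3, with the continuous functions

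$$
\alpha(x)=c_0\int|\det H|\,\rho(x,0,H)\,dH,
$$

$$
\beta(x)=\frac1{\alpha(x)}\int\Big(c_0\zeta(H)+\frac{c_1}\gamma\Big)|\det H|\,\rho(x,0,H)\,dH .
$$

*Step 2: truncation.* Fix a rational $s$ and a ball $B\subset\mathbb R^{d_x}\times\mathbb R^{d_u}$, and restrict all the counting measures to $B$. Let $\widetilde M_\ell$ retain only the points with $q(e)\ge\mathrm e^{-2\ell}$. An omitted point satisfies

$$
|\det H|\le C\mathrm e^{2\ell}q(e)^2\le Cq(e).
$$

By (F2), the expected number of omitted points is at most

$$
C\int_{\{q<\mathrm e^{-2\ell}\}}q\,de\le C\mathrm e^{-\ell}\int\sqrt q\,de\le C\mathrm e^{-\ell}.
$$

Along $\ell=2^n+s$, the measures $M_\ell$ and $\widetilde M_\ell$ are therefore almost surely equal for all large $n$. Their means differ by $o(1)$.

*Step 3: covariances.* Partition $\mathbb R^D$ into unit cubes indexed by $i\in\mathbb Z^D$. Let $\Phi,\Phi'$ be complex Borel functions bounded by one. Denote by $W_i$ the sum of $\Phi(w,J(w))$ over the critical points in cube $i$, and define $W'_i$ from $\Phi'$ in the same way. By (F3) and stationarity, $|\operatorname{Cov}(W_i,W'_j)|\le C$.

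For distant $w,w'$, the cross-covariance of $J(w)$ and $J(w')$ is $O(|w-w'|^{-D-1})$. Let $\rho_{w-w'}$ be their joint density. Applying the mean value theorem to the Gaussian density as a function of its covariance matrix gives

$$
|\rho_{w-w'}(y,y')-\rho(y)\rho(y')|\le C\,|w-w'|^{-D-1}\,\mathrm e^{-c(|y|^2+|y'|^2)} .
$$

For distant cubes, apply (F2) to the field $(w,w')\mapsto(\nabla g(w),\nabla g(w'))$. It expresses $\operatorname{Cov}(W_i,W'_j)$ as the integral of this difference of densities, at zero gradients, against $\Phi\,\overline{\Phi'}\,|\det H|\,|\det H'|$. Hence,

$$
|\operatorname{Cov}(W_i,W'_j)|\le C\langle i-j\rangle^{-D-1}
$$

for all $i,j$, uniformly in $\Phi$ and $\Phi'$. This bound is summable in $j$.

The set $\{q\ge\mathrm e^{-2\ell}\}$ lies in a ball of volume $O(\ell^\gamma)$, so only $O(\ell^\gamma)$ cubes can contribute to $\widetilde M_\ell$. For every Borel $F$ with $|F|\le1$ and all $\ell,\ell'\ge1$, we obtain

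$$
\big|\operatorname{Cov}\big(\widetilde M_\ell(F),\widetilde M_{\ell'}(F)\big)\big|\le C\min(\ell,\ell')^\gamma . \tag{7}
$$

*Step 4: all test functions at once.* For finite signed measures on $B$, use the inner-product norm

$$
\|\nu\|^2=\int|\hat\nu(\xi)|^2\,\langle\xi\rangle^{-d_x-d_u-1}\,d\xi .
$$

Fourier inversion and the Cauchy–Schwarz inequality give $|\nu(F)|\le C_F\|\nu\|$ for every $F\in C_c^\infty$. Ignoring the finitely many $n$ with $2^n+s<1$, put

$$
Z_n=2^{-n(\gamma-1)}\big(\widetilde M_{2^n+s}-\mathbb E\widetilde M_{2^n+s}\big).
$$

Apply Eq. 7 to the exponentials $F=\mathrm e^{i\xi\cdot}$ and integrate over $\xi$. For $n\le m$, since $\gamma\ge2$,

$$
|\mathbb E\langle Z_n,Z_m\rangle|\le C\,2^{n\gamma-(n+m)(\gamma-1)}\le C\,2^{n-m}.
$$

It follows that

$$
\mathbb E\|2^{-n}Z_n\|^2\le C4^{-n},\qquad \mathbb E\Big\|\frac1{j^2}\sum_{n\le j^2}Z_n\Big\|^2\le\frac C{j^2}.
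$$

Both bounds are summable, so both norms tend to zero almost surely. Together with Steps 1 and 2, this proves Eq. 3 simultaneously for all smooth $F$ supported in $B$. Intersecting these events over rational $s$ and over balls of integer radius completes the proof. ∎

**Proof of Lem. 4.** The function $F=\Theta\circ\Pi$ belongs to $C_c^\infty(\mathbb R^{d_x}\times O)$, and we extend it by zero. By Lem. 2,

$$
N_\ell(\Theta)=\sum_{w\text{ critical}}F(f(w),u)\,\mathbf 1\{p(u)z(w)\ge\mathrm e^{-\ell}\}. \tag{8}
$$

We prove the expansion of this sum for every $F\in C_c^\infty(\mathbb R^{d_x}\times O)$. Every such function is a difference of two nonnegative ones, so we may assume that $F\ge0$.

Given $\varepsilon>0$, use a partition of unity to write $F$ as a finite sum of smooth functions $F_i\ge0$, such that $s_i\le\log p\le s'_i$ on $\operatorname{supp}F_i$. Here, $s_i$ and $s'_i$ are rational and $s'_i-s_i\le\varepsilon$. The sum in Eq. 8 lies between

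$$
\sum_iM_{\ell+s_i}(F_i)\qquad\text{and}\qquad\sum_iM_{\ell+s'_i}(F_i).
$$

By Eq. 3, both bounds have the same first coefficient, $\int F\alpha$. Their second coefficients are within $\varepsilon\int F\alpha$ of $\int F\alpha(\beta+\log p)$. Letting $\varepsilon\to0$ proves the lemma. ∎

**Proof of Thm. 2.** The two models have the same exponent $\sigma$ and the same spikes, amplitudes and marks. In particular, $D=D'$ and the counts $N_\ell$ coincide. Every mark lies in $\Gamma\cap\Gamma'$.

*Step 1: agreement near common points.* Let $m\in\Gamma\cap\Gamma'$. Since $\Pi$ and $\Pi'$ are homeomorphisms onto their images, every cylinder function supported in a sufficiently small neighborhood of $m$ is local for both models. The maps $Q\mapsto Q(\varphi)$, for $\varphi\in C_c^\infty$, generate the weak topology on probability measures. We can therefore choose such a function $\Theta_0\ge0$ with $\Theta_0(m)>0$.

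By Lem. 4, $N_{2^n}(\Theta_0)$ is asymptotic to a positive multiple of $2^{n\gamma}$, and also to a positive multiple of $2^{n\gamma'}$. Hence, $\gamma=\gamma'$.

For any cylinder function $\Theta$, the product $\Theta_0\Theta$ is local for both models. Lem. 4 gives

$$
\int\Theta\,\Theta_0\,d\mu=\int\Theta\,\Theta_0\,d\mu',\qquad \int\Theta\,\Theta_0\,r\,d\mu=\int\Theta\,\Theta_0\,r'\,d\mu' .
$$

Cylinder functions form an algebra that contains the constants and generates the Borel sets. Thus, as finite measures,

$$
\Theta_0\,\mu=\Theta_0\,\mu',\qquad\Theta_0\,r\,\mu=\Theta_0\,r'\mu' .
$$

In particular, $\mu=\mu'$ near $m$. The measure $\Theta_0\mu$ charges every neighborhood of $m$, and $r,r'$ are continuous on $\Gamma,\Gamma'$ respectively. Averaging over shrinking neighborhoods gives $r(m)=r'(m)$.

*Step 2: $\Gamma=\Gamma'$.* Let $m=\Pi(x,u)\in\Gamma$. By (R3), there are marks $m_n=\Pi(x_n,u_n)$ with $(x_n,u_n)\to(x,u)$. Write $m_n=\Pi'(x_n,u'_n)$ with $u'_n\in O'$. By Step 1,

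$$
\log p'(u'_n)=\log p(u_n)+\beta(x_n)-\beta'(x_n).
$$

The right-hand side has a finite limit. The points $u'_n$ therefore stay in a set $\{p'\ge c\}$, which is a compact subset of $O'$. Any limit point $u'$ satisfies $\Pi'(x,u')=m$. Hence, $\Gamma\subset\Gamma'$, and equality follows by symmetry.

*Step 3: the effect.* By Steps 1 and 2, $r=r'$ on $\Gamma$, and $\mu=\mu'$ near each point of $\Gamma$. Countably many such neighborhoods cover $\Gamma$, so $\mathrm e^r\mu=\mathrm e^{r'}\mu'$. Explicitly,

$$
\Pi_*\big(\alpha\,\mathrm e^{\beta}dx\otimes p\,du\big)=\Pi'_*\big(\alpha'\mathrm e^{\beta'}dx\otimes p'du'\big).
$$

Both $p$ and $p'$ integrate to one, so comparing the marginals in $x$ gives $\alpha\mathrm e^\beta=\alpha'\mathrm e^{\beta'}$. For every bounded continuous function $\Phi$ on probability measures, we then have

$$
\int\Phi(K(x,u))\,p(u)\,du=\int\Phi(K'(x,u'))\,p'(u')\,du' \tag{9}
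$$

for almost every $x$. Both sides are continuous, so Eq. 9 holds for every $x$. Taking $\Phi(Q)=Q(\varphi)$ shows that the interventional distributions agree.

Finally, $(\Pi')^{-1}\circ\Pi$ is a homeomorphism of the form $(x,u)\mapsto(x,\Psi_x(u))$. By Eq. 9, $\Psi_x$ carries the law of $U$ to that of $U'$. Invariance of domain gives $d_u=d'_u$, and $D=D'$ then gives $d_e=d'_e$. ∎

**Proof of Thm. 3.** As in the proof of (R1), $h$ is almost surely tame. Since $E'$ has all moments, each $K_\varphi$ is tame.

For injectivity, it suffices to consider the first coordinate of $Y$. We thus assume that $h=h_0+G$ is scalar, and we denote its covariance function by $k$ and its spectral density by $S$. Apply Lem. 5 on balls of integer radius, with the first noise coordinate as the target and $\varepsilon=1/4$. It shows that, almost surely, $h(x,u,\cdot)$ is nonconstant for every $(x,u)$.

Let $n=d_x+2d_u+1$. For $u\ne u'$ and $j=1,\dots,n$, define

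$$
\Delta_j(h;x,u,u')=\mathbb E_{E'}\big[\sin(j\,h(x,u,E'))-\sin(j\,h(x,u',E'))\big].
$$

It is enough to show that, almost surely, $\Delta=(\Delta_1,\dots,\Delta_n)$ has no zero.

The derivative of $\Delta_j$ with respect to $h$, in a bounded continuous direction $\eta$, is $\nu_j(\eta)$ for a finite signed measure $\nu_j$. This measure is carried by two disjoint copies of the noise space, lying over $(x,u)$ and $(x,u')$. On the first copy, its density with respect to the law of $E'$ is $j\cos(j\,h(x,u,\cdot))$. The range of $h(x,u,\cdot)$ contains an interval, and the functions $\cos(jy)$ are linearly independent on any interval. Hence, $\nu_1,\dots,\nu_n$ are linearly independent.

Suppose that a linear combination $\nu$ of these measures annihilates $k(\cdot-v)$ for every rational point $v$. Then $k*\nu=0$, so $S\hat\nu=0$ and $\nu=0$. Consequently, for every $(x,u,u')$ there are distinct rational points $v_1,\dots,v_n$ for which the matrix

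$$
\big(\nu_j(k(\cdot-v_i))\big)_{i,j} \tag{10}
$$

is invertible.

Now fix any tuple of distinct rational points $v_1,\dots,v_n$. Gaussian regression on $G(v_1),\dots,G(v_n)$ gives

$$
h=h^\circ+\sum_{i=1}^n\theta_i\,k(\cdot-v_i),
$$

where $\theta\in\mathbb R^n$ has a density and is independent of $h^\circ$. Condition on $h^\circ$. Then $\Delta$ is a smooth function of $(x,u,u',\theta)$, and its derivative in $\theta$ is the matrix in Eq. 10.

The zeros of $\Delta$ at which this matrix is invertible form a smooth manifold of dimension $d_x+2d_u=n-1$, possibly empty. Its projection onto the $\theta$ coordinates has Lebesgue measure zero. Almost surely, there is therefore no such zero at the realized value of $\theta$.

There are countably many tuples, and any zero of $\Delta$ would be of this kind for at least one of them. Hence, $\Delta$ almost surely has no zero. ∎
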